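# Noiseberg Coding Attains an Arc of the Capacity Boundary of Mixed Gaussian Interference Channels at High Interference Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** Costa's two-band noiseberg scheme is shown to attain an arc of the boundary of the capacity region for the weak one-sided Gaussian interference channel, and for Gaussian interference channels with mixed interference and $ab\ge1$. The arc consists of the rates $R_2\le P_2/5$ (in nats) for which $a^2P_1\ge K(1-a^2)^{-4}(P_2/R_2)^5$, where $K$ is an absolute constant that is not computed. For $P_2\ge4.1$, this is the whole boundary above a rate $R_2$ that vanishes as $P_1$ grows. On the part of the arc with $R_2$ at most half a bit, Han–Kobayashi coding with Gaussian input and no time sharing is strictly suboptimal. The converse is exact and holds for arbitrary codes.

## I. Introduction

The capacity region of the two-user Gaussian interference channel (GIC) is known under strong interference [1]–[3]. Otherwise the Han–Kobayashi (HK) region [3] with Gaussian input is within half a bit of it [4]. In standard form the channel is

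$$Y_1=X_1+bX_2+Z_1,\qquad Y_2=aX_1+X_2+Z_2, \tag{1}$$

with unit noise variances and power constraints $P_1,P_2$. Throughout, $0<a<1$. The channel is one-sided (ZGIC) if $b=0$, and has mixed interference (MGIC) if $b\ge1$. Logarithms are natural, and $C(x)=\frac12\log(1+x)$.

The HK region with Gaussian input and time sharing, denoted $\mathcal R_{HK}$, is well understood for these channels. Motahari and Khandani reduced it to frequency division with power control [5]. Costa proposed the two-band *noiseberg* region $\mathcal R_N$ for the ZGIC [6]. Zhao, Zhu and Chen identified $\mathcal R_N$ with $\mathcal R_{HK}$ and showed that it is achievable for the MGIC with $ab\ge1$ [7]. A complete proof of the identification is in [8].

Much less is known about the converse. The two corner points of the ZGIC are known [9]–[11], and there are outer bounds near them [12], [13]. Costa, Nair, Ng and Wang conjectured an entropy inequality aimed at the remaining boundary, and proved it when one input is Gaussian [14]. Liu disproved the conjecture and established local optimality of Gaussian inputs in a stable regime [15]; see also [16]. For a two-sided weak GIC, $\mathcal R_{HK}$ can be strictly smaller than the capacity region [17]. We know of no published converse for the weak ZGIC that is tight at a point requiring two bands.

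This paper gives such a converse when the interference power $a^2P_1$ is large relative to $P_2/R_2$. It follows from an entropy inequality, valid in every dimension, that is tight for the signals of both bands at once. As in [15], [16], the proof uses first and second variations. Here they are taken at an unknown global maximizer, which is followed along a curve of Lagrange multipliers. The use of a maximizer with an auxiliary variable follows Geng and Nair [18]. The projection of the score of a sum onto functions of its summands is in the spirit of Johnson and Barron [19].

Section II treats the ZGIC, Section III treats the MGIC, and Section IV concludes. The entropy inequality is proved in the Appendix.

## II. Optimality of the Noiseberg Scheme for the ZGIC

Let $K\ge5$ be the constant of Theorem 1 below. We consider rates $R_2$ satisfying

$$0<R_2\le\min\{C(P_2),\,P_2/5\},\qquad a^2P_1\ge\frac{K}{(1-a^2)^4}\Big(\frac{P_2}{R_2}\Big)^5. \tag{2}$$

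The scheme reserves a fraction $\lambda$ of the band for user 1 and shares the remaining fraction $\bar\lambda=1-\lambda$. Put $N=1-a^2$ and $\sigma_0=a^2/N$. For $\bar\lambda$ in the interval $\mathcal I=[\min\{1,2R_2/\log5\},1]$, define

$$p=1-e^{-2R_2/\bar\lambda},\quad L=\frac{P_2}{N\bar\lambda p},\quad \sigma=(1-p)L-1,\quad M=\frac{a^2+a^2P_1+P_2}{N}+\bar\lambda. \tag{3}$$

These parameters satisfy

$$\sigma\ge\sigma_0,\qquad M\ge K(1+\sigma)^5,\qquad M\ge L. \tag{4}$$

To see this, put $x=p/(1-p)$, so that $N(1+\sigma)=(P_2/R_2)\,C(x)/x$. The middle inequality follows from (2) and $C(x)/x\le1/2$. If $x\le4$, then $C(x)/x>1/5$ and $L\le5(1+\sigma)$, which give the other two. If $x>4$, then $\bar\lambda=1$, so $N(1+\sigma)=P_2/x\ge1$ and $M-L=a^2(1+P_1)/N-\sigma\ge0$.

We measure powers in terms of $aX_1/\sqrt N$ and $X_2/\sqrt N$. The noise variances at the two receivers are then $\sigma_0$ and $1+\sigma_0$.

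- In the $\lambda$-subband, user 1 transmits alone with power $M-\sigma_0$.
- In the $\bar\lambda$-subband, user 1 sends a private message with power $\sigma-\sigma_0$ and a common message with power $M-L$. User 2 transmits with power $pL$.

Both power constraints hold with equality. In the shared subband, the private, common and user 2 messages have the respective rates

$$\tfrac12\log\frac{\sigma}{\sigma_0},\qquad \tfrac12\log\frac ML,\qquad \tfrac12\log\frac{L}{1+\sigma}. \tag{5}$$

Each receiver decodes the common message first and then its own. This is the overflow case of [6], [7]. It achieves $R_2$ together with $R_1=\Psi(\bar\lambda)$, where

$$\Psi(\bar\lambda)=\tfrac12\log\frac M{\sigma_0}-\bar\lambda\,C(1/\sigma)-R_2. \tag{6}$$

For the converse, let $A$ and $V$ be random vectors in $\mathbb R^n$ with finite second moments, and let $U$ be an auxiliary variable. Let $Z$ be standard Gaussian, with $(U,A)$, $V$ and $Z$ mutually independent. Write $B=A+Z$, $W=B+V$ and $\gamma_M=\mathcal N(0,MI)$. Define

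$$F=I(V;W|U)-\frac{\mathbb E|V|^2}{2L}-w\,I(Z;B|U)-w\,D(B\|\gamma_M). \tag{7}$$

Here $I(Z;B|U)=h(B|U)-h(A|U)$. Also let $\ell(p)=-\log(1-p)-p$.

**Theorem 1.** *There is an absolute constant $K$ with the following property. Let $\sigma>0$ and $0<p<1$, and put*

$$w=p\sigma,\qquad L=\frac{1+\sigma}{1-p},\qquad f=\frac{\ell(p)}{w}-\log\Big(1+\frac1\sigma\Big).$$

*If $M\ge K(1+\sigma)^5$ and $f\ge-1/M$, then $F\le nwf/2$ for every $n$ and every $(U,A,V)$.*

The proof is in the Appendix.

**Theorem 2.** *For the ZGIC and any $R_2$ satisfying (2), the largest achievable $R_1$ is*

$$\max_{\bar\lambda\in\mathcal I}\left\{C\Big(P_1+\frac{P_2+\bar\lambda(1-a^2)}{a^2}\Big)+\frac{\bar\lambda}2\log\Big(1-\frac{(1-a^2)\bar\lambda\,(e^{2R_2/\bar\lambda}-1)}{P_2}\Big)\right\}-R_2. \tag{8}$$

*Proof.* Expression (8) is $\max_{\mathcal I}\Psi$, so it is achievable. Fix a maximizing $\bar\lambda$, and define $w,f$ from (3) as in Theorem 1. Differentiating (6) gives

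$$\Psi'(\bar\lambda)=\tfrac12(f+1/M). \tag{9}$$

At the left endpoint of $\mathcal I$ we have $p\ge4/5$, hence $\ell(p)>p$ and $f>0$. The maximizer therefore satisfies

$$f\ge-1/M,\qquad \lambda\,(f+1/M)=0. \tag{10}$$

By (4), Theorem 1 applies.

Take a sequence of reliable codes, and center the codebooks. Put $A=a(X_1^n+Z_1^n)/\sqrt N$ and $V=X_2^n/\sqrt N$. Then $(V,W)$ has the law of $(X_2^n,Y_2^n)/\sqrt N$, and Fano's inequality gives

$$h(A)\ge nR_1+\tfrac n2\log(2\pi e\sigma_0)-o(n),\qquad I(V;W)\ge nR_2-o(n).$$

The power constraints give $\mathbb E|V|^2\le n\bar\lambda pL$ and $\mathbb E|W|^2\le n(M+\lambda)$.

Let $V'$ be an independent copy of $V$, and apply Theorem 1 to the triple $(V',A+V',V)$. The result is

$$I(V;W)-\frac{\mathbb E|V|^2}{2L}-w\,[h(B)-h(A)]-w\,D(W\|\gamma_M)\le\frac{nwf}2.$$

Since $h(W)-h(B)=I(V;W)$, it follows that

$$(1+w)R_2+wR_1\le\frac w2\log\frac M{\sigma_0}+\frac{\bar\lambda p}2+\frac w2\Big(f+\frac\lambda M\Big).$$

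By (10), the last term equals $\bar\lambda wf/2=R_2-\bar\lambda p/2-\bar\lambda wC(1/\sigma)$. Hence $R_1\le\Psi(\bar\lambda)$. ∎

**Corollary 1.** *If (2) holds and $R_2\le\frac12\log2$, then the optimal scheme has $\bar\lambda<1$. The HK region with Gaussian input and no time sharing does not reach the capacity boundary at this $R_2$.*

*Proof.* In that region the sum rate increases with the private power of user 1. The largest private power compatible with $R_2$ gives $R_1=\Psi(1)$. At $\bar\lambda=1$ we have $x\le1$, so $\ell(p)/p<0.39$ and $1+\sigma\ge5C(1)>1.73$. Thus $\sigma\log(1+1/\sigma)>0.62$, and $f<-0.23/\sigma<-1/M$. By (9), $\Psi'(1)<0$. ∎

## III. Capacity Boundary for a Class of MGIC

Now let $ab\ge1$. Revealing $X_2$ to receiver 1 turns the MGIC into the ZGIC, so the converse of Theorem 2 still holds.

The scheme also remains achievable, as shown in [7]. For completeness, consider the multiple-access channel that the three messages in (5) form at receiver 1. If $ab=1$, this receiver sees the same signal as receiver 2 with less noise. It can therefore decode the common message, the message of user 2 and the private message, in that order. A Gaussian multiple-access region grows with each received power, so simultaneous decoding supports the same rates when $ab>1$. We obtain the following.

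**Theorem 3.** *For the MGIC with $0<a<1$ and $ab\ge1$, and any $R_2$ satisfying (2), the largest achievable $R_1$ is (8).*

**Corollary 2.** *Let $0<a<1$ and $P_2\ge4.1$, with $b=0$ or $ab\ge1$. The capacity region, $\mathcal R_{HK}$ and $\mathcal R_N$ coincide in the half-plane*

$$R_2\ge P_2\left(\frac{K}{(1-a^2)^4a^2P_1}\right)^{1/5}.$$

*Proof.* For $P_2\ge4.1$ we have $C(P_2)\le P_2/5$. Hence every achievable $R_2$ in this half-plane satisfies (2). The point given by (8) belongs to $\mathcal R_N\subseteq\mathcal R_{HK}$. ∎

## IV. Conclusion

Under (2), the noiseberg scheme is optimal among all codes for the ZGIC and for the MGIC with $ab\ge1$. This includes boundary points at which it needs both frequency division and rate splitting.

The full capacity region is not determined here. The condition $R_2\le P_2/5$ keeps the private power in (4) nonnegative, and it excludes a neighborhood of Costa's corner point when $P_2$ is small. The condition on $P_1$ excludes a neighborhood of the sum-rate corner point and the multiplex region of [6].

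## Appendix

We prove Theorem 1. Part A derives conditions that hold at every maximizer of $F$. Part B chooses the multipliers, Part C proves the main estimate, and Part D integrates it along a curve.

### A. Conditions at a maximizer

Fix $n$, $w>0$, $L>0$ and $M>1$.

**Existence.** We have $0\le I(V;W|U=u)\le nC(\mathbb E|V|^2/n)$, and the three subtracted terms in (7) are nonnegative. So $\sup F$ is finite, and second moments are bounded along a maximizing sequence.

Identify $U$ with the conditional law of $A$. By tightness, we may assume that the laws of $U$ and $V$ converge weakly. The three subtracted terms are lower semicontinuous. Entropy after adding $Z$ is weakly continuous on sets of bounded second moment [20]. The conditional second moment of $A$ exceeds $R$ with probability $O(1/R)$, uniformly along the sequence. Since $I(V;W|U=u)$ is uniformly bounded, $I(V;W|U)$ converges. Hence a maximizer exists.

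At a maximizer, $h(A|U)$ is finite. Also $\mathbb EA=\mathbb EV=0$, since centering would otherwise increase $F$. After a rotation, the coordinates of $V$ are uncorrelated.

**Notation.** Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ of the probability space. Fix a coordinate $i$, which is usually omitted from the notation. Define

$$\rho=\mathbb E[Z_i|B,U],\qquad \rho^W_i=\mathbb E[Z_i|W,U],\qquad s=\rho-\rho^W_i,\qquad \bar s=\mathbb E[s|B,U],$$

$$r=B_i/M-\mathbb E[Z_i|B],\qquad z=\bar s/w+r,$$

and the scalars

$$J=\|\rho\|^2,\quad j=\|s\|^2,\quad \beta=\frac{\|V_i\|^2}L,\quad \xi=\frac\beta w,\quad \delta=\frac{\|B_i\|^2}M-1,\quad \eta=\frac1M-\|\mathbb E[Z_i|B]\|^2.$$

The conditional means of $Z_i$ are the negative scores of the corresponding densities. We have $\rho^W_i=\mathbb E[\rho|W,U]$, so $s$ is orthogonal to all functions of $(W,U)$. Directly from the definitions,

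$$\langle r,B_i\rangle=\delta,\quad \langle r,\rho\rangle=\langle r,Z_i\rangle=\eta,\quad \eta+\|r\|^2=\delta/M,\quad J\ge1/M-\eta. \tag{11}$$

We use the following standard derivatives [21]. Consider a vector that contains $Z$ as an independent summand. Add $\epsilon\psi+\sqrt\theta\,G$ to its $i$th coordinate, where $\psi\in L^2$ is jointly independent of $Z$ with the other summands and $U$, and $G$ is an independent standard Gaussian. Its entropy, with or without conditioning on $U$, is continuously differentiable in $(\epsilon,\theta)$. The derivatives at the origin are the inner product of $\psi$ with the negative score, and half the squared norm of that score.

**Variations of $V$.** Scaling $V_i$, and adding noise to it, give

$$\langle\rho_i^W,V_i\rangle=\beta,\qquad J-j=\|\rho_i^W\|^2\le1/L. \tag{12}$$

Since $\langle s,W_i\rangle=0$, it follows that $\langle\bar s,B_i\rangle=-\langle s,V_i\rangle=\beta$. Also $\langle\bar s,\rho\rangle=j$.

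**Variation of $U$.** Adjoin $U'=\theta A_i+\sqrt\theta\,G$ to $U$, and replace $A_i$ by $A_i+cU'$. The term $I(V;W|U)$ does not decrease. The term $I(Z;B|U)$ grows by $I(U';A|B,U)\le\theta(1-J)/2$. The divergence grows by $\theta\,[c(\delta-\eta)+c^2\eta/2]+o(\theta)$. Maximality and (11) give

$$(c-1)^2\eta+2c\delta+1-1/M\ge0\qquad\text{for all real }c.$$

Thus $\eta\ge0$, and then $\delta\ge0$ by (11).

Put $\varepsilon=1/M-\delta$ and $g=1/(M(M+1))$. The choice $c=-M$ gives $\eta\ge g-2M\varepsilon/(M+1)^2$. Substituting this in (11),

$$\|r-gB_i\|^2=\frac\delta M-\eta-2g\delta+g^2M(1+\delta)\le\frac{M\varepsilon}{(M+1)^2}.$$

Consequently

$$0\le\delta\le1/M,\qquad \eta\ge g-2\varepsilon/M,\qquad \|r-gB_i\|^2\le\varepsilon/M. \tag{13}$$

**Variation of $A$.** On $L^2(B,U)$ define

$$\mathsf R\phi=\mathbb E\big[\mathbb E[\phi|A,U]\,\big|\,B,U\big].$$

This operator is self-adjoint, and $0\le\mathsf R\le1$. It is also injective. Indeed, if $\mathsf R\phi=0$, then for almost every $u$ the Gaussian convolution of $\phi(\cdot,u)$ vanishes almost surely under the conditional law of $A$. That law has a density and the convolution is analytic, so $\phi=0$.

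For bounded $\phi$, let $\psi=\mathbb E[\phi|A,U]$. It has bounded derivatives in $A$, and $\mathbb E\,\partial_i\psi=\langle\rho,\phi\rangle$. Stationarity under $A_i\mapsto A_i+\epsilon\psi$ reads $\langle\rho,\phi\rangle=\langle\rho+z,\psi\rangle$. Hence $\rho=\mathsf R(\rho+z)$, that is,

$$z=(\mathsf R^{-1}-1)\rho.$$

Moreover $\rho=(1-\mathsf R)B_i$, because $\mathbb E[B_i|A,U]=A_i$.

Write the spectral variable of $\mathsf R$ as $1/(1+t)$, and let $q=q(t)=t/(1+t)$. Let $\mu$ be the spectral measure of $B_i$ multiplied by $q$. Since $\langle\rho,B_i\rangle=1$, it is a probability measure on $0<t<\infty$. Let $S\ge0$ be the spectral mass of $B_i$ at $t=0$, and put $T=\int t\,d\mu$. Then

$$J=\int q\,d\mu,\quad \langle z,B_i\rangle=T,\quad \langle z,\rho\rangle=\int tq\,d\mu=T-J,\quad \|z\|^2=\int t^2q\,d\mu, \tag{14}$$

$$\int\frac{d\mu}t+S=\|A_i\|^2=M-M\varepsilon. \tag{15}$$

Since $\bar s=w(z-r)$, equations (11) and (13) give

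$$\xi=T-\delta,\qquad w\|z-r\|^2\le j/w=T-J-\eta\le\xi. \tag{16}$$

**Entropy bounds.** With $d(\delta)=\delta/2-C(\delta)$, we claim that

$$D(B\|\gamma_M)\ge\sum_id(\delta_i),\qquad I(Z;B|U)\ge\sum_i\int C(t)\,d\mu_i. \tag{17}$$

The first is the Gaussian maximum entropy bound.

For the second, write $Z=\sqrt\theta Z'+\sqrt{1-\theta}Z''$ with $Z',Z''$ independent standard Gaussian vectors. Let $\rho_\theta$ be the $i$th negative score of $A+\sqrt\theta Z'$ given $U$. For $\phi\in L^2(B,U)$, put $\phi_\theta=\mathbb E[\phi|A+\sqrt\theta Z',U]$. Then $\langle\rho,\phi\rangle=\langle\rho_\theta,\phi_\theta\rangle$. The maximal correlation of $Z$ and $Z'$ is $\sqrt\theta$, so

$$\|\phi_\theta\|^2\le\langle\phi,(\mathsf R+\theta(1-\mathsf R))\phi\rangle.$$

Choosing $\phi=(\mathsf R+\theta(1-\mathsf R))^{-1}\rho$ gives $\|\rho_\theta\|^2\ge\int t/(1+\theta t)\,d\mu$. Integrating de Bruijn's identity over $0<\theta\le1$ proves the claim.

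**Use of independence.** Let $e_i$ be the $i$th unit vector, and let $\rho^W$ be the vector with coordinates $\rho^W_k$. Define

$$\mathcal B_i=\frac{j-\|\bar s\|^2-\beta/L}{w},\qquad \Gamma_i=\frac{\mathbb E\,\big|\mathbb E[\rho^WV_i|B,U]-\beta e_i\big|^2}{wL\beta},$$

with $\Gamma_i=0$ if $\beta=0$. Given $(B,U)$, the variables $1,V_1,\dots,V_n$ are orthogonal, and $V_i$ has the deterministic second moment $L\beta_i$. Bessel's inequality gives, for each $k$,

$$j_k\ge\|\bar s_k\|^2+\sum_{i:\,\beta_i>0}\frac{\|\mathbb E[\rho^W_kV_i|B,U]\|^2}{L\beta_i}.$$

Using (12), first for the term $i=k$ alone and then after summing over $k$, we obtain

$$\mathcal B_i\ge0,\qquad \sum_i\mathcal B_i\ge\sum_i\Gamma_i. \tag{18}$$

The next lemma bounds $\Gamma$ from below when $\mu$ has mass near $t=0$.

**Lemma 1.** *Let $\beta>0$ and $t_0>0$. Let $\rho_0$ be the spectral component of $\rho$ on $(0,t_0]$, and put $\mu_0=\mu((0,t_0])$ and $\nu=\int_{t\le t_0}t\,d\mu-\mu_0^2/M$. Then $\nu\ge0$, and*

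$$\xi\mu_0\le\sqrt{L\xi\Gamma\mu_0}+\sqrt{L\xi\nu}, \tag{19}$$

$$\xi\mu_0\le\sqrt{L\xi\Gamma\mu_0}+L\,|\langle z-r,\rho_0\rangle|+L\sqrt{\nu\,(\operatorname{Cov}_\mu(t,q)+\delta)}. \tag{20}$$

*Proof.* Let $\phi(A,U)$ and $\psi(V)$ be bounded with mean zero. Put $\hat\phi=\mathbb E[\phi|B,U]$, and let $Q(W,U)$ be minus the logarithm of the conditional density of $W$. Multiply the laws of $(A,U)$ and $V$ by $1+\epsilon\phi$ and $1+\epsilon\psi$.

Write $D_X$ for the divergence of the new law of $X$ from the old one. Apart from a term linear in $\epsilon$, the change in $F$ is

$$\epsilon^2\,\mathbb E[Q\phi\psi]-D_{W,U}+(1+w)D_{B,U}-wD_{A,U}-wD_B.$$

The terms $D_U$ cancel. We have $D_B\le D_{B,U}$ and $D_X=\frac12\epsilon^2\|\mathbb E[\phi+\psi|X]\|^2+O(\epsilon^3)$. Centering $A_i$ and $V_i$ again gains a further

$$\tfrac12\epsilon^2\big(w\langle\phi,A_i\rangle^2/M+\langle\psi,V_i\rangle^2/L\big).$$

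By (18), $j\ge\beta/L>0$. Since $s$ is orthogonal to functions of $(W,U)$,

$$\|\mathbb E[\phi+\psi|W,U]\|^2\le\|\hat\phi\|^2+\|\psi\|^2-\langle s,\hat\phi+\psi\rangle^2/j.$$

Maximality therefore implies

$$2\mathbb E[Q\phi\psi]+\frac{\langle s,\hat\phi+\psi\rangle^2}j\le w\Big(\|\phi\|^2-\frac{\langle\phi,A_i\rangle^2}M\Big)+\|\psi\|^2-\frac{\langle\psi,V_i\rangle^2}L. \tag{21}$$

We extend this to $L^2$. Let $\chi_\psi=\mathbb E[Q\psi|B,U]-\mathbb E[Q\psi]$. Its gradient in $B$ is $\mathbb E[\rho^W\psi|B,U]$. By (21) and duality, $\|\mathbb E[\chi_\psi|A,U]\|\le\sqrt w\|\psi\|$. The Gaussian Poincaré inequality in $Z$ bounds $\mathbb E\operatorname{Var}(\chi_\psi|A,U)$ by $n\|\psi\|^2$. So $\psi\mapsto\chi_\psi$ is bounded in $L^2$. Hence (21) holds for all mean-zero $\phi,\psi\in L^2$, with $\langle\chi_\psi,\hat\phi\rangle$ in place of $\mathbb E[Q\phi\psi]$.

Let $\chi=\chi_{V_i}$. Passing to the limit in the same Poincaré inequality gives

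$$\langle\chi-\beta B_i,(1-\mathsf R)(\chi-\beta B_i)\rangle\le wL\beta\,\Gamma.$$

The Cauchy–Schwarz inequality for the form $1-\mathsf R$ now yields

$$\langle\chi,\rho_0\rangle\ge\beta\mu_0-\sqrt{wL\beta\Gamma\mu_0}. \tag{22}$$

In (21), take $\psi=cV_i$ and $\phi=\mathbb E[\mathsf R^{-1}\rho_0|A,U]$. Then $\phi$ has mean zero, $\hat\phi=\rho_0$, $\|\phi\|^2=\int_{t\le t_0}t\,d\mu$ and $\langle\phi,A_i\rangle=\mu_0$. For all real $c$,

$$2c\langle\chi,\rho_0\rangle+\frac{(\langle\bar s,\rho_0\rangle-c\beta)^2}{j}\le w\nu+c^2L\beta(1-\beta).$$

Dropping the square gives $\nu\ge0$ and $\langle\chi,\rho_0\rangle^2\le w\nu L\beta$. With (22), this proves (19).

Expanding the square instead gives

$$\Big(\langle\chi,\rho_0\rangle-\frac\beta j\langle\bar s,\rho_0\rangle\Big)^2\le w\nu\Delta,\qquad \Delta=L\beta(1-\beta)-\frac{\beta^2}j\ge0.$$

By (12), $\Delta\le(L\beta/j)(j-\beta J)$. By (14) and (16), $j-\beta J\le w(\operatorname{Cov}_\mu(t,q)+\delta)$. Together with $\beta/j\le L$ and (22), this proves (20). ∎

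### B. Choice of multipliers

In Parts B and C, assume $M\ge K_1(1+w)^5$ with $K_1$ sufficiently large. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants, and $c$ denotes a positive absolute constant. None of these depends on $K_1$.

Define

$$f_w(t)=\frac{\ell(wt)}w-\log(1+t)\quad(0\le t<1/w),\qquad v(t)=q(t)(1-wt)\quad(t\ge0).$$

The function $f_w$ is strictly convex and tends to infinity at $1/w$. It satisfies $f_w(t)\le-t/2$ for $t\le t_1:=1/(4(1+w))$. So the equation $f_w(t)=-1/M$ has two roots. The smaller is at most $2/M$, and the larger, $t_*$, exceeds $t_1$.

Set $p=wt_*$, $q_*=q(t_*)$ and $L=1/v(t_*)$. The equation for $t_*$ gives $\ell(p)<p$, hence $p<4/5$. It then gives

$$L\asymp1/q_*\asymp1+w,\qquad pt_*\asymp\log(1+t_*). \tag{23}$$

By convexity, $f_w'(t_*)\ge t_1/(4t_*)$. Therefore

$$p(2+t_*)-1=(1-p)(1+t_*)f_w'(t_*)\gtrsim1.$$

Combining this with (23),

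$$\zeta:=-t_*^2v'(t_*)=q_*^2\big(p(2+t_*)-1\big)\asymp q_*^2\big(1+\log(1+t_*)\big)\asymp\ell(q_*). \tag{24}$$

Put $\kappa=M^{-1/2}$. We choose $k$ and $m$, with $\alpha=\frac12-k$, so that

$$H(t)=C(t)-(k+\kappa)t-m\,t\,v(t)-\alpha/M$$

has a double zero at $t_*$. The two conditions are linear:

$$\alpha=\frac12-\frac{C(t_*)}{t_*}+\kappa+\frac mL+\frac\alpha{Mt_*},\qquad m=\frac{\ell(q_*)/2-\alpha/M}{\zeta}. \tag{25}$$

We have $\frac12-C(t_*)/t_*\asymp q_*$. The quantities $1/(Mt_*)$, $1/(LM\zeta)$ and $L\kappa$ are small. So (25) has a unique solution, which is smooth in $(w,M)$ and satisfies

$$\alpha\asymp1/L,\qquad m\asymp1. \tag{26}$$

In particular, $k$ is bounded and $k<1/2$.

Since $wt_*(2+t_*)>1$, we have $t_*\to\infty$ as $w\to0$, uniformly in $M$. Then $p\to0$ by (23), and $L\to1$. By (25), $k\le C(t_*)/t_*-m/L$. So there is an absolute $w_0\in(0,1]$ such that

$$k\le0\quad\text{for }w\le w_0. \tag{27}$$

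We need two lower bounds on $H$. Put $y=t/t_*-1$. In $H(t)/t$, subtract from each term its tangent at $t_*$, and use the convexity of $C(t)/t$. This gives

$$H(t)\ge y^2\Big(m(1+w)q_*^2\,q-\frac\alpha M\Big)\ge\frac{y^2}L\big(cq-O(1/M)\big). \tag{28}$$

Next let $t_0=c_0/L^2$, where $c_0$ is a small absolute constant. It is fixed in Part C, before $K_1$ is chosen. We have $H'(0)=\alpha-\kappa\asymp1/L$, and $H''=O(1)$ on $[0,t_1]$. Hence $H'$ and $2H'+tH''$ are both of order $1/L$ on $[0,t_0]$. Thus $H(t)-ct/L$ is a convex function of $1/t$ there. Its tangent at $1/t=M$ gives, for $t\le t_0$,

$$H(t)\ge H(1/M)-\omega\Big(\frac1t-M\Big)+\frac cL\,\frac{(t-1/M)^2}t,\qquad \omega=\frac{H'(1/M)}{M^2}\asymp\frac1{LM^2}. \tag{29}$$

Finally, direct substitution shows that

$$H(1/M)+\kappa/M+d(1/M)+mg(1-w/M)=0. \tag{30}$$

In particular, $H(1/M)<0$.

### C. The main estimate

**Lemma 2.** *With the multipliers of Part B and $K_1$ sufficiently large, every coordinate of a maximizer satisfies $\Theta+m\Gamma\ge0$, where*

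$$\Theta=\int H\,d\mu+\kappa\delta+d(\delta)+m\big(\eta+w\|z-r\|^2-w\|z\|^2\big).$$

*Proof.* **Case 1: $\mu_0<1/2$.** Put $\Omega=\int qy^2d\mu=\|z/t_*-\rho\|^2$. Then

$$\int y^2d\mu\le\mu_0+2\Omega/t_0. \tag{31}$$

We first show that

$$\mu_0\lesssim L^2(\Omega+\delta+\Gamma). \tag{32}$$

Suppose $\xi\ge t_*/4$, so that $\xi\gtrsim1/L$. We have $\nu\le t_0\mu_0$. Since $\|r\|^2\le\delta$, we also have

$$|\langle z-r,\rho_0\rangle|\le t_0^2\mu_0+\sqrt{\delta t_0\mu_0}.$$

Since $|q-q_*|\le|t-t_*|$, we have $\operatorname{Cov}_\mu(t,q)\le t_*^2\int y^2d\mu$. Insert these bounds in (20), divide by $\xi\sqrt{\mu_0}$ and square. The result is

$$\mu_0\lesssim L^2\Gamma+L^2\delta+c_0^4\mu_0+c_0\int y^2d\mu,$$

with a constant independent of $c_0$. By (31), this implies (32) for small $c_0$. We now fix $c_0$.

Suppose instead that $\xi<t_*/4$. Then $T=\xi+\delta\le0.3\,t_*$, so $\mu(t\ge3t_*/4)\le0.4$ by Markov's inequality. The interval $(t_0,3t_*/4)$ therefore has mass at least $0.1$. Thus $\Omega\gtrsim1/L^2$, and (32) holds again.

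Now $\langle z,r\rangle\le t_*\eta+t_*\sqrt\Omega\,\|r\|$ and $wt_*<1$. By (11),

$$\eta+w\|z-r\|^2-w\|z\|^2\ge-\delta/M-2\sqrt{\Omega\delta/M}.$$

Combining this with (28) and (31), for large $K_1$,

$$\Theta\ge c\,\Omega/L+\kappa\delta/2-O\big(\mu_0/(LM)\big).$$

By (32), the last term is $O(L/M)(\Omega+\delta+\Gamma)$. Hence $\Theta+m\Gamma\ge0$.

**Case 2: $\mu_0\ge1/2$.** Put

$$\iota=\int\frac{(t-1/M)^2}t\,d\mu+\frac S{M^2},$$

and define $\iota_0$ in the same way with the integral restricted to $t\le t_0$. Equations (15) and (16) give $\xi=\iota+(1+1/M)\varepsilon$. Hence

$$\iota\le\xi,\qquad \varepsilon\le\xi,\qquad T\le1/M+\xi,\qquad 1-\mu_0\le4\iota/t_0\lesssim L^2\xi. \tag{33}$$

By (28), $H\ge0$ for $t>t_0$. By (15), $\int_{t\le t_0}(1/t-M)\,d\mu\le M(1-\mu_0)-S$. Integrating (29) therefore gives

$$\int H\,d\mu\ge H(1/M)+c\,\iota_0/L-O(L\xi/M).$$

By (13) and (33),

$$\kappa\delta+d(\delta)+m\eta\ge\kappa/M+d(1/M)+mg-O(\kappa\xi).$$

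By the triangle inequality, (13) and (16),

$$w\|z-r\|^2\ge w\|z-gB_i\|^2-O\big(\xi\sqrt{L/M}\big).$$

By (14) and (33),

$$\|z-gB_i\|^2-\|z\|^2=-2gT+g^2M(1+\delta)\ge-g/M-3g\xi.$$

When these bounds are inserted in $\Theta$, the leading terms cancel by (30). We obtain

$$\Theta\ge c\,\iota_0/L-O\big(\xi\sqrt{L/M}\big). \tag{34}$$

If $\xi=0$, we are done. Otherwise, (15) and (33) give

$$\nu=\iota_0-\frac{(1-\mu_0)^2}M+\frac\varepsilon M+\frac1{M^2}\int_{t>t_0}\frac{d\mu}t\le\iota_0+O(\xi/M).$$

Since $\mu_0\ge1/2$, inequality (19) gives $\xi\le8L(\Gamma+\nu)$. Therefore $\xi\lesssim L(\Gamma+\iota_0)$. The error in (34) is then $O(K_1^{-1/2})(\Gamma+\iota_0)/L$, and the lemma follows. ∎

### D. Proof of Theorem 1

Write $\Phi(w,L,M)=\sup F$. We record three facts.

First, $\Phi$ is nondecreasing in $M$. To pass from $M$ to $M'>M$, add an independent $\mathcal N(0,(M'-M)I)$ vector to $A$ and adjoin it to $U$. The divergence in (7) does not increase, and the other terms are unchanged.

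Second, $\Phi+\frac12nw\log(2\pi M)$ is a finite supremum of affine functions of $(w,1/L,w/M)$, so $\Phi$ is continuous. Along a smooth curve of parameters, its upper left derivative is at most the derivative of $F$ with a maximizer held fixed. An upper bound on the latter derivative can therefore be integrated.

Third, with $p=wt$ and $L=1/v(t)$, differentiation gives

$$\mathrm d\big(wf_w(t)/2\big)=\tfrac p2\,\mathrm d\log L-C(t)\,\mathrm dw. \tag{35}$$

Take $K=\max\{5,4K_1/w_0\}$.

**Step 1: $f=-1/M$.** Denote the given values of $w,M$ by $w_1,M_1$. Since $w_1\le\sigma$, we have $M_1\ge K(1+w_1)^5$. Since $1/\sigma>2/M_1$, the root $1/\sigma$ is the root $t_*$ of Part B.

Solve

$$\frac{\mathrm d\log M}{\mathrm d\log w}=2k(w,M),\qquad M(w_1)=M_1,$$

toward $w=0$. By $k<1/2$ and (27),

$$M(w)\ge M_1\frac{\max(w,w_0)}{\max(w_1,w_0)}\ge2K_1(1+w)^5.$$

As $k$ is bounded, the solution exists on $(0,w_1]$ and stays in the range of Part B. Let $L$ follow this curve as in Part B. Then $wf_w(t_*)/2=-w/(2M)$, and $w/(2M)$ has derivative $\alpha/M$. By (35) and $H(t_*)=0$,

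$$\frac p2\,\frac{\mathrm d\log L}{\mathrm dw}=C(t_*)-\frac\alpha M=t_*\Big(k+\kappa+\frac mL\Big).$$

With a maximizer held fixed, the derivative of $F+nw/(2M)$ along the curve is

$$\sum_i\Big[\xi_i\Big(k+\kappa+\frac mL\Big)+k\delta_i+\frac\alpha M\Big]-I(Z;B|U)-D(B\|\gamma_M). \tag{36}$$

By (14) and (16),

$$\mathcal B=\int t\,v(t)\,d\mu-\big(\eta+w\|z-r\|^2-w\|z\|^2\big)-\xi/L.$$

Using this identity, $\xi=T-\delta$ and (17), we see that (36) is at most $-\sum_i(\Theta_i+m\mathcal B_i)$. This is nonpositive by (18) and Lemma 2.

Thus $\Phi+nw/(2M)$ is nonincreasing in $w$. As $w\to0$ we have $L\to1$, and so

$$\Phi\le n\sup_{P\ge0}\Big(C(P)-\frac P{2L}\Big)\to0.$$

Hence $\Phi\le-nw_1/(2M_1)$ at the given parameters, as required.

**Step 2: $-1/M<f<0$.** Apply Step 1 with $M'=-1/f>M$, and use monotonicity in $M$.

**Step 3: $f\ge0$.** Fix $w$ and take $M'>M$ large. Let $t'<1/\sigma$ be the larger root of $f_w=-1/M'$. For $t\in[t',1/\sigma]$, put $L=1/v(t)$. On this interval $v'$ is negative and bounded away from zero, by (24) and the concavity of $v$. In this step, constants may depend on $w$ and $\sigma$.

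We claim that every coordinate of a maximizer for $(w,L,M')$ satisfies

$$\beta\le wt+O(1/M'). \tag{37}$$

Assume $\beta\ge wt$, and put $\vartheta=j/J$. Since $\|\bar s\|^2\ge j^2/J$, inequalities (18) and (12) give

$$\beta/L\le J\vartheta(1-\vartheta)\le\vartheta/L.$$

In particular $\beta\le\vartheta$. By (16) and (13),

$$J(\vartheta+w)=\beta+w(\delta-\eta)\le\beta\Big(1+\frac1{M't}\Big).$$

Therefore

$$v(\vartheta/w)=\frac{\vartheta(1-\vartheta)}{\vartheta+w}\ge\frac{v(t)}{1+1/(M't)}.$$

Concavity of $v$ gives $\vartheta\le wt+O(1/M')$, which proves (37).

By Step 1, $\Phi(w,L,M')-nwf_w(t)/2\le0$ at $t=t'$. By (35) and (37), its upper left derivative in $\log L$ is at most

$$\tfrac12\sum_i(\beta_i-wt)\le O(n/M').$$

Integrating up to $t=1/\sigma$ gives

$$\Phi(w,L,M)\le\Phi(w,L,M')\le nwf/2+O(n/M').$$

Letting $M'\to\infty$ completes the proof. ∎
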